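# Extremum seeking of dynamical systems via stochastic approximation: a counterexample and a short proof for growing waiting times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khong, Tan, Manzie and Nešić (2015) assert that three stochastic approximation methods, run on a stable dynamical plant with a suitable constant waiting time, converge with probability one to the steady-state optimum. This assertion is false, so it cannot be proved as stated. A smooth, exponentially stable plant of order two defeats all three methods for every waiting time, even without noise. A corrected theorem is established by one short argument for the three methods. It retains the class of plants and the hypothesis that the iterates recur to a compact subset of the domain of attraction. It requires bounded perturbation directions, bounded noise variance, and waiting times that make the settling error negligible relative to the probing amplitude. A constant waiting time is shown to suffice under further regularity and flatness conditions. The deterministic gradient descent theorem of the same paper is valid, and a brief proof is included.

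*Keywords:* Extremum seeking; Sampled-data control; Stochastic approximation methods; Waiting time; Lyapunov functions

## 1. Introduction

An extremum seeking controller searches for the best steady state of a plant using output measurements alone. In the sampled-data approach (Teel & Popović, 2001; Khong, Nešić, Tan, & Manzie, 2013), each trial input is held for a waiting time, and the output then observed is passed to an optimisation algorithm in place of the steady-state value.

For noisy measurements, natural algorithms are the finite difference (Kiefer & Wolfowitz, 1952; Blum, 1954), random directions (Kushner & Clark, 1978) and simultaneous perturbation (Spall, 1992) methods of stochastic approximation, abbreviated FDSA, RDSA and SPSA. Khong, Tan, Manzie, and Nešić (2015), henceforth KTMN, study these on possibly infinite-dimensional plants. Their main result, Theorem 12, states that some constant waiting time makes the FDSA converge to the optimiser with probability one (w.p.1). Their Theorems 15 and 18 state the same for the RDSA and SPSA.

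This paper shows that these three statements are false (Theorem 12 below). The gradient estimate divides the plant's transient by a probing amplitude that tends to zero, and the quotient need not vanish. Convergence is recovered for the same plants if the waiting times grow so that it does vanish, provided the noise variance and perturbation directions are bounded (Theorem 8). For plants with Lipschitz attractors and a settling bound linear in the initial error, and for regularly decaying probing amplitudes, a constant waiting time gives practical convergence. It gives exact convergence if, in addition, the optimum is nondegenerate and the output map is smooth and flat there (Theorem 11). All these convergence results assume, as KTMN do, that the iterates recur to a compact subset of the domain of attraction.

The argument of KTMN interpolates the iterates and relies on a separate convergence theorem for each algorithm. Those theorems rest on the function-space compactness method of Kushner and Clark (1978). Other routes use chain recurrence (Benaïm, 1996; Tadić & Doucet, 2017) or converse Lyapunov theorems (Ljung, 1977; Vidyasagar, 2023). None of these tools is needed here. The cost evaluated a fixed time ahead along a gradient flow is already a Lyapunov function on a large enough set, and a one-step descent inequality completes the proof. The only probabilistic limit theorem used is the convergence of $L^2$-bounded martingales.

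The closest earlier work on the phenomenon is L'Ecuyer and Glynn (1994). They show, for steady-state queueing simulations, that run lengths must usually increase to avoid convergence to a wrong value. The remedy adopted here is theirs in spirit. Mehrnoosh and Bianchin (2025) obtain error bounds for feedback optimisation that contain a ratio of transient to probing amplitude. Poveda and Teel (2017) use variable waiting times to speed up extremum seeking. Several devices below are also borrowed. The split into bias and martingale parts follows Spall (1992). Subtracting the tail of the noise series and trapping iterates in a sublevel set are standard; see, e.g., Delyon (1996) and Andrieu, Moulines, and Priouret (2005). Transporting a neighbourhood of an equilibrium along the flow is familiar in stability theory; see, e.g., Wilson (1967).

Sections 2 and 3 describe the plant and the sampling. Section 4 treats gradient descent and Section 5 stochastic approximation. The counterexample occupies Section 6, and Section 7 concludes.

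## 2. Dynamical systems

Consider a time-invariant plant with state in a Banach space $\mathcal X$, input in $\mathbb R^m$ and scalar output. Write $x(t,x_0,u)$ for the state reached from $x_0$ under the constant input $u$, and $\|x\|_{\mathcal Y}$ for the distance from $x$ to a set $\mathcal Y$. Norms on $\mathbb R^m$ are Euclidean, and the classes $\mathcal K$ and $\mathcal{KL}$ have their usual meanings.

**Assumption 1.** The following hold on a bounded open set $\Omega\subset\mathbb R^m$.

(i) To each $u\in\Omega$ corresponds a nonempty closed set $\mathcal A(u)\subset\mathcal X$, and $R:=\sup_{u\in\Omega}\sup_{x\in\mathcal A(u)}\|x\|<\infty$.

(ii) For each $\rho>0$ there is a $\beta\in\mathcal{KL}$ such that $\|x(t,x_0,u)\|_{\mathcal A(u)}\le\beta(\|x_0\|_{\mathcal A(u)},t)$ whenever $t\ge0$, $u\in\Omega$ and $\|x_0\|_{\mathcal A(u)}\le\rho$.

(iii) The output is $y=h(x)$, where $h$ is Lipschitz on bounded sets and takes a constant value $Q(u)$ on $\mathcal A(u)$.

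(iv) $Q$ is twice continuously differentiable, and $g:=\nabla Q$ is bounded on $\Omega$.

**Remark 2.** These conditions are part of Assumption 2 of KTMN. Two conventions needed in the proof of their Lemma 6 are adopted. Local Lipschitz continuity of $h$ is understood on balls, and the applied inputs lie in $\Omega$, where the plant is specified. See also Remark 9.

## 3. Sampled-data extremum seeking framework

Inputs $u_0,u_1,\dots\in\Omega$ are held in turn for times $\tau_0,\tau_1,\dots$. The sampled state, sampled output and settling error are
$$x_{k+1}=x(\tau_k,x_k,u_k),\qquad y_{k+1}=h(x_{k+1}),\qquad w_{k+1}=y_{k+1}-Q(u_k).$$
Fix an arbitrary $\Delta>0$, and suppose throughout that $\|x_0\|_{\mathcal A(u)}\le\Delta$ for some $u\in\Omega$. Put $\rho:=\Delta+2R+1$, take the corresponding $\beta$, and let
$$\sigma(t):=\beta(\rho,t),$$
which decreases to zero. Let $L$ be a Lipschitz constant of $h$ on $\{\|x\|\le R+1\}$. The next lemma is a quantitative form of Lemma 6 of KTMN.

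**Lemma 3.** *If $\sigma(\tau_k)\le1$ for all $k$, then for all $k$,*
$$\|x_k\|_{\mathcal A(u_k)}\le\rho,\qquad \|x_{k+1}\|\le R+1,\qquad |w_{k+1}|\le L\|x_{k+1}\|_{\mathcal A(u_k)}\le L\sigma(\tau_k).$$

**Proof.** The first bound holds for $k=0$. If it holds for $k$, then $\|x_{k+1}\|_{\mathcal A(u_k)}\le\sigma(\tau_k)\le1$. This gives the second bound, and hence the first for $k+1$. The third follows because $h=Q(u_k)$ on $\mathcal A(u_k)$. □

## 4. Gradient descent method

With a constant waiting time $T$ and no noise, the scheme in Eqs. (8) and (11) of KTMN has the form
$$\theta_{j+1}=F(\theta_j)+\omega_j,\qquad \|\omega_j\|\le\alpha_0\big(\sup_k|w_k|\big),$$
with $\alpha_0\in\mathcal K$. Here $F:\mathbb R^m\to\mathbb R^m$ is a continuous map, namely a gradient step plus the error of the derivative estimator. Their Theorem 8 is stated in terms of the ultimate bound $\ell$ of the unperturbed iteration, defined by their Eq. (10):
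$$\|F^j(\theta)-\theta^*\|\le\beta_0(\|\theta-\theta^*\|,j)+\ell\quad\text{for all }\theta,\ j,\qquad\beta_0\in\mathcal{KL}.\tag{1}$$
That theorem is correct. The proof below condenses the consistency argument of Nešić, Teel, and Kokotović (1999) and Khong et al. (2013).

**Theorem 4.** *Suppose Assumption 1 and (1) hold. For every $\mu>\ell$ there is a $T>0$ such that $\|\theta_0-\theta^*\|\le\Delta$ implies*
$$\|\theta_j-\theta^*\|\le\beta_0(\|\theta_0-\theta^*\|,j)+\mu\qquad\text{for all }j.$$

**Proof.** Let $\eta:=(\mu-\ell)/2$ and $r:=\beta_0(\Delta,0)+\mu$. Choose $N\ge1$ with $\beta_0(r,N)\le\eta$. The iterate $\theta_{n+i}$ is a continuous function of $\theta_n,\omega_n,\dots,\omega_{n+i-1}$ that does not depend on $n$. By uniform continuity on compact sets and (1), there is a $\nu>0$ such that $\|\theta_n-\theta^*\|\le r$ and $\sup_j\|\omega_j\|\le\nu$ imply
$$\|\theta_{n+i}-\theta^*\|\le\beta_0(\|\theta_n-\theta^*\|,i)+\ell+\eta,\qquad0\le i\le N.$$
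By Lemma 3, a large $T$ ensures $\sup_j\|\omega_j\|\le\nu$. Taking $n=0$ proves the claim for $j\le N$. For $j>N$, the claim at $n=j-N$ gives $\|\theta_n-\theta^*\|\le r$, so $\|\theta_j-\theta^*\|\le\ell+2\eta=\mu$. □

## 5. Stochastic approximation

### 5.1. A common form for FDSA, RDSA and SPSA

In iteration $j$, the inputs $\theta_j+c_jd_j^i$ and $\theta_j-c_jd_j^i$ are applied in turn for $i=1,\dots,p$. Each is held for a deterministic time $T_j$. Denote the resulting outputs, settling errors and measurement noises by $y_j^{i\pm}$, $w_j^{i\pm}$ and $\epsilon_j^{i\pm}$. The update is
$$\theta_{j+1}=\theta_j-a_jg_j,\qquad g_j:=\frac1{2c_j}\sum_{i=1}^p r_j^i\,\big(y_j^{i+}+\epsilon_j^{i+}-y_j^{i-}-\epsilon_j^{i-}\big).\tag{2}$$
The three methods differ only in the vectors $d_j^i,r_j^i\in\mathbb R^m$.

- **FDSA:** $p=m$, and $d_j^i=r_j^i$ is the $i$th coordinate vector.
- **RDSA:** $p=1$, $d_j$ is uniform on a sphere with $E[d_jd_j^\top]=mI$, and $r_j=d_j/m$. The factor $m$ is absorbed into $a_j$.
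- **SPSA:** $p=1$, $d_j$ has independent zero-mean entries, and $r_j$ consists of their reciprocals.

Random directions are drawn independently of the past. Let $\mathcal F_j$ be the $\sigma$-field generated by $\theta_0,\dots,\theta_j$.

**Assumption 5.**

(i) $a_j,c_j>0$, $a_j\to0$, $c_j\to0$, $\sum_ja_j=\infty$ and $\sum_j(a_j/c_j)^2<\infty$.

(ii) $\theta^*$ is an asymptotically stable equilibrium of $\dot z=-g(z)$ in $\Omega$, with domain of attraction $D$. W.p.1, the iterates and inputs lie in $\Omega$, and $\theta_j$ visits a given compact set $S\subset D$ infinitely often.

(iii) The vectors $d_j^i,r_j^i$ are bounded by a constant, the noises have uniformly bounded second moments, and
$$E\Big[\sum_ir_j^i(d_j^i)^\top\,\Big|\,\mathcal F_j\Big]=I,\qquad E\Big[\sum_ir_j^i(\epsilon_j^{i+}-\epsilon_j^{i-})\,\Big|\,\mathcal F_j\Big]=0.$$

Parts (i) and (ii) are Assumption 9 of KTMN under the convention of Remark 2. The two identities in (iii) follow from their conditions on the directions and the noise. Two bounds are made explicit here. The first is the variance bound for the FDSA, which KTMN state only for the other two methods. Some such condition is necessary, since noise of size $c_j/a_j$ along a subsequence prevents the steps from tending to zero. The second is boundedness of the SPSA perturbations, which Spall (1992) also assumes.

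### 5.2. Two deterministic lemmas

**Lemma 6.** *There exist a compact set $K\subset\Omega$ containing $S$ and $\theta^*$, a function $V\in C^1(\Omega)$ and a number $\gamma>0$ such that*

*(a) $V<\gamma$ on $S$, and $V>\gamma$ on $\partial K$;*

*(b) $V(\theta^*)=0$, while $V>0$ and $\nabla V^\top g>0$ on $K\setminus\{\theta^*\}$.*

**Proof.** Normalise $Q(\theta^*)=0$. Trajectories in $D$ descend $Q$ and tend to $\theta^*$, so $g\ne0$ and $Q>0$ on $D\setminus\{\theta^*\}$. Take a closed ball $B\subset D$ centred at $\theta^*$, and $0<\gamma<\min_{\partial B}Q$.

Let $\chi$ be a smooth function on $\mathbb R^m$ that is positive on $\Omega$ and zero elsewhere. The field $-\chi g$ has the same orbits in $\Omega$ as $-g$. Its norm is at most a constant times the distance to $\partial\Omega$, so its flow $\phi_t$ is a $C^1$ diffeomorphism of $\Omega$ for every $t\in\mathbb R$.

The set $U:=\{z\in B:Q(z)<\gamma\}$ is open and forward invariant. Hence the open sets $\phi_{-t}(U)$ increase with $t$ and cover $D$, and one of them, $\phi_{-\tau}(U)$, contains $S$. Define
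$$V:=Q\circ\phi_\tau,\qquad K:=\phi_{-\tau}(B).$$
Then (a) and the assertions on the sign of $V$ are immediate. Differentiating $V(\phi_t(z))=Q(\phi_t(\phi_\tau(z)))$ at $t=0$ gives
$$\chi(z)\,\nabla V(z)^\top g(z)=\chi(\phi_\tau(z))\,\|g(\phi_\tau(z))\|^2,$$
which is positive on $K\setminus\{\theta^*\}$. □

**Lemma 7.** *For every $\mu>0$ there is a $\delta>0$ with the following property. Let $a_j>0$, $a_j\to0$ and $\sum_ja_j=\infty$. Let a sequence in $\Omega$ visit $S$ infinitely often and satisfy*
$$\theta_{j+1}=\theta_j-a_j\big(g(\theta_j)+b_j\big)+\xi_j.\tag{3}$$
*If $\sum_j\xi_j$ converges, and $\|b_j\|\le\delta$ for all large $j$ with $\theta_j\in K$, then $\limsup_j\|\theta_j-\theta^*\|\le\mu$.*

**Proof.** Choose $\eta\in(0,\gamma/2)$ such that $z\in K$ and $V(z)\le2\eta$ imply $\|z-\theta^*\|\le\mu$. Let $\kappa>0$ be the minimum of $\nabla V^\top g$ on $\{z\in K:V(z)\ge\eta\}$, and set $\delta:=\kappa/(2\max_K\|\nabla V\|)$.

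Put $z_j:=\theta_j+\sum_{i\ge j}\xi_i$. Then
$$z_j-\theta_j\to0,\qquad z_{j+1}=z_j-a_j\big(g(\theta_j)+b_j\big).\tag{4}$$
The compact set $K_\gamma:=\{z\in K:V(z)\le\gamma\}$ lies in the interior of $K$. So for large $j$ with $z_j\in K_\gamma$, both $\theta_j$ and the segment $[z_j,z_{j+1}]$ lie in $K$. Uniform continuity of $g$ and $\nabla V$ on $K$ then gives
$$V(z_{j+1})=V(z_j)-a_j\big[\nabla V(z_j)^\top(g(z_j)+b_j)+o(1)\big].$$
The bracket is bounded, and for large $j$ it is at least $\kappa/3$ when $V(z_j)\ge\eta$. Therefore
$$V(z_{j+1})\le\max\{2\eta,\ V(z_j)-\kappa a_j/3\}\tag{5}$$
for all large $j$ with $z_j\in K_\gamma$. In particular, $z_{j+1}\in K_\gamma$.

Since $S$ lies in the interior of $K_\gamma$, the sequence $z_j$ enters $K_\gamma$ at arbitrarily late times, and so eventually stays there. By (5) and $\sum_ja_j=\infty$, eventually $V(z_j)\le2\eta$. □

### 5.3. Growing waiting times

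Below, $C$ denotes constants independent of $j$, the sample point and the waiting times.

**Theorem 8.** *Suppose Assumptions 1 and 5 hold, and*
$$\sigma(T_j)\le1\ \text{ for all }j,\qquad \sigma(T_j)/c_j\to0.\tag{6}$$
*Then $\theta_j\to\theta^*$ w.p.1.*

**Proof.** Write (2) in the form (3) with
$$b_j:=E[g_j\mid\mathcal F_j]-g(\theta_j),\qquad \xi_j:=-a_j\big(g_j-E[g_j\mid\mathcal F_j]\big).$$
The outputs are bounded by Lemma 3, so $E\|g_j\|^2\le C/c_j^2$. As $g_j=(\theta_j-\theta_{j+1})/a_j$ is $\mathcal F_{j+1}$-measurable, the $\xi_j$ are martingale differences. They satisfy $\sum_jE\|\xi_j\|^2\le C\sum_j(a_j/c_j)^2<\infty$, so $\sum_j\xi_j$ converges w.p.1.

For $\theta_j\in K$ and large $j$, Taylor's theorem gives, uniformly,
$$Q(\theta_j+c_jd_j^i)-Q(\theta_j-c_jd_j^i)=2c_j(d_j^i)^\top g(\theta_j)+O(c_j^2).$$
Assumption 5(iii) then yields
$$b_j=E[W_j\mid\mathcal F_j]+O(c_j),\qquad W_j:=\frac1{2c_j}\sum_ir_j^i\,(w_j^{i+}-w_j^{i-}).\tag{7}$$
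By Lemma 3 and (6), $\|W_j\|\le C\sigma(T_j)/c_j\to0$. Thus Lemma 7 applies for every $\mu>0$. □

Since $\sigma(t)\to0$, a schedule satisfying (6) exists for every plant and every $\Delta$. The $T_j$ can be integer multiples of any fixed sampling period, so the sampler may remain periodic. If $\sigma$ decays exponentially, waiting times of order $\log(1/c_j)$ suffice.

**Remark 9.** Unbounded noise, such as Gaussian noise, may drive the inputs out of $\Omega$. Let $E_j\in\mathcal F_j$ be the event that, for every $n\le j$, the closed ball about $\theta_n$ of radius $c_n\bar d$ lies in $\Omega$, where $\bar d$ bounds the directions. After $\xi_j$ is multiplied by the indicator of $E_j$, the same proof applies. It gives $\theta_j\to\theta^*$ almost surely on the event that all $E_j$ occur and $S$ is visited infinitely often.

### 5.4. Constant waiting times

For more regular plants, a small change of input causes a proportionally small transient, and (6) can be relaxed.

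**Assumption 10.**

(i) $\beta(s,t)\le s\,\vartheta(t)$ for $s\le\rho$, where $\vartheta$ decreases to zero.

(ii) There is an $L_{\mathcal A}$ such that $\|x\|_{\mathcal A(v)}\le\|x\|_{\mathcal A(u)}+L_{\mathcal A}\|u-v\|$ for all $x\in\mathcal X$ and $u,v\in\Omega$.

(iii) $\Lambda:=\sup_jc_j/c_{j+1}<\infty$.

**Theorem 11.** *Suppose Assumptions 1 and 10 hold. Fix $S$, and consider closed loops that satisfy Assumption 5 with this $S$.*

*(a) There is a $T_*>0$ such that, if $T_j\ge T_*$ for all $j$ and $T_j\to\infty$, however slowly, then $\theta_j\to\theta^*$ w.p.1.*

*(b) For every $\mu>0$, all sufficiently large constant waiting times give $\limsup_j\|\theta_j-\theta^*\|\le\mu$ w.p.1.*

*(c) Suppose also that $\nabla^2Q(\theta^*)$ is positive definite, and that $h$ has a derivative which is Lipschitz on bounded sets and vanishes on $\mathcal A(\theta^*)$. Then all sufficiently large constant waiting times give $\theta_j\to\theta^*$ w.p.1.*

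**Proof.** Choose $T_*$ with $\sigma(T_*)\le1$ and $\vartheta(T_*)\le1/(2\Lambda)$, noting that $\Lambda\ge1$. Let $T_j\ge T_*$ and $\vartheta_j:=\vartheta(T_j)$. Let $s_j\le1$ be the largest of the distances $\|x_{k+1}\|_{\mathcal A(u_k)}$ in iteration $j$.

Each input jump increases the distance to the attractor by at most $L_{\mathcal A}$ times its size, and each hold contracts that distance by the factor $\vartheta_j\le1$. The jumps leading to the inputs of iteration $j\ge1$ total at most $Cc_j+\|\theta_j-\theta_{j-1}\|$. Hence, for a constant $C_1$,
$$s_j\le\vartheta_j\big(s_{j-1}+C_1c_j+L_{\mathcal A}\|\theta_j-\theta_{j-1}\|\big).$$
Define the $\mathcal F_j$-measurable variables $v_0:=1$ and $v_j:=\tfrac12v_{j-1}+L_{\mathcal A}\|\theta_j-\theta_{j-1}\|$. Since $2\vartheta_{j-1}c_{j-1}\le c_j$ and $\vartheta_j\le\frac12$, induction gives
$$s_j\le2C_1\vartheta_jc_j+v_j.\tag{8}$$
Moreover, $v_j^2\le\frac12v_{j-1}^2+2L_{\mathcal A}^2\|\theta_j-\theta_{j-1}\|^2$, and $\sum_jE\|\theta_{j+1}-\theta_j\|^2\le C\sum_j(a_j/c_j)^2<\infty$. So $\sum_jv_j^2<\infty$ w.p.1, and $\sum_ja_jv_j/c_j<\infty$ by the Cauchy–Schwarz inequality.

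By Lemma 3 and (8), the term $E[W_j\mid\mathcal F_j]$ in (7) is the sum of two vectors, of norms at most $C\vartheta_j$ and $Cv_j/c_j$. Transfer the second, multiplied by $-a_j$, to $\xi_j$. The series $\sum_j\xi_j$ still converges, and now $\|b_j\|\le C\vartheta_j+O(c_j)$ when $\theta_j\in K$. Lemma 7 gives (a) and (b).

For (c), let $x$ be a state sampled in iteration $j$ under the input $u$, and let $x'\in\mathcal A(u)$. On the segment $[x',x]$, the derivative of $h$ has norm at most $C(\|u-\theta^*\|+\|x-x'\|)$. Take the infimum over $x'$, and use (8) and the boundedness of $\theta_j$, $c_j$ and $s_j$, to obtain
$$|w_j^{i\pm}|\le C\big(\|\theta_j-\theta^*\|+c_j+s_j\big)s_j\le C\vartheta(T)\,c_j\big(\|\theta_j-\theta^*\|+c_j\big)+Cv_j.$$
The same transfer now leaves $\|b_j\|\le C\vartheta(T)\|\theta_j-\theta^*\|+O(c_j)$ when $\theta_j\in K$.

Choose $\kappa,\mu>0$ such that the ball $\|z-\theta^*\|\le2\mu$ lies in $K$ and $(z-\theta^*)^\top g(z)\ge\kappa\|z-\theta^*\|^2$ on it. Take $T$ so large that (b) holds for this $\mu$ and $C\vartheta(T)\le\kappa/2$. Then (4) gives
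$$\|z_{j+1}-\theta^*\|^2\le(1-\kappa a_j)\|z_j-\theta^*\|^2+o(a_j).$$
Since $\sum_ja_j=\infty$, it follows that $z_j\to\theta^*$, and hence $\theta_j\to\theta^*$. □

## 6. A counterexample

Consider the single-input plant
$$\dot x_1=u-x_1,\qquad\dot x_2=2(u-x_2),\qquad y=H(x_1)+x_1-x_2,\qquad H(s):=4\sqrt{1+s^2}.\tag{9}$$
Here $\mathcal A(u)=\{(u,u)\}$, $\beta(s,t)=se^{-t}$ and $Q=H$. The output map is smooth and globally Lipschitz. Assumption 2 of KTMN therefore holds on every bounded open set $\Omega$, so $\Omega$ may be taken to contain all inputs applied. The unique critical point $\theta^*=0$ is a nondegenerate minimum, and it is globally asymptotically stable for $\dot z=-H'(z)$.

Run (2) without noise, with $p=1$ and $r_j=d_j\in\{-1,1\}$. The choice $d_j\equiv1$ is the FDSA. Independent fair signs give both the RDSA and the Bernoulli SPSA. Let the gains satisfy Assumption 5(i) and $c_{j+1}/c_j\to1$; for example, take $a_j=(j+1)^{-1}$ and $c_j=(j+1)^{-1/4}$.

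**Theorem 12.** *Let the waiting time be any constant $T>0$, and put $q:=e^{-T}$. For every initial condition and every sequence of signs,*
$$0<\frac{q(1-q)}8\le\liminf_j\theta_j\le\limsup_j\theta_j\le2,\tag{10}$$
*and $\sup_j|\theta_j|$ has a bound independent of the signs. Consequently, Theorems 12, 15 and 18 of KTMN are false.*

**Proof.** All estimates below are uniform in the signs. For $i=1,2$, put $q_i:=q^i$. Let $\theta_j+c_j\zeta_{i,j}$ be the value of $x_i$ at the start of iteration $j$. Its values after the two holds are
$$x_i^+=\theta_j+c_j\big(q_i\zeta_{i,j}+(1-q_i)d_j\big),\qquad x_i^-=\theta_j+c_j\big(q_i^2\zeta_{i,j}-(1-q_i)^2d_j\big).$$
Define
$$\kappa_{i,j}:=\frac{d_j(x_i^+-x_i^-)}{2c_j}=\frac{1-q_i}2\big(2-q_i+q_id_j\zeta_{i,j}\big).\tag{11}$$
By the mean value theorem, for some $\bar x_j$ between $x_1^-$ and $x_1^+$,
$$g_j=\kappa_{1,j}H'(\bar x_j)+\kappa_{1,j}-\kappa_{2,j}.\tag{12}$$
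Since $|H'|\le4$, this gives $|g_j|\le C(1+|\zeta_{1,j}|+|\zeta_{2,j}|)$. Also,
$$\zeta_{i,j+1}=\frac{c_j}{c_{j+1}}\Big(q_i^2\zeta_{i,j}-(1-q_i)^2d_j+\frac{a_j}{c_j}g_j\Big).\tag{13}$$

As $a_j/c_j\to0$, the sum $Z_j:=|\zeta_{1,j}|+|\zeta_{2,j}|$ satisfies $Z_{j+1}\le(q^2+o(1))Z_j+O(1)$. Thus $Z_j$ and $g_j$ are bounded, and (13) gives
$$\limsup_j|\zeta_{i,j}|\le\frac{(1-q_i)^2}{1-q_i^2}=\frac{1-q_i}{1+q_i}.$$
By (11), every limit point of $\kappa_{i,j}$ lies in $\big[\frac{1-q_i}{1+q_i},\,1-q_i\big]$. So every limit point of $\pi_j:=\kappa_{2,j}/\kappa_{1,j}-1$ lies in
$$\Big[\frac{q(1-q)}{1+q^2},\ (1+q)^2-1\Big]\subset\Big(\frac{q(1-q)}2,\ 3\Big).$$

Since $\bar x_j-\theta_j=O(c_j)$ and $H'$ is Lipschitz, (12) becomes
$$g_j=\kappa_{1,j}\big(H'(\theta_j)-\pi_j+o(1)\big),\qquad\liminf_j\kappa_{1,j}>0.\tag{14}$$
Put $b:=q(1-q)/8$. The function $H'$ is increasing, $H'(b)\le4b=q(1-q)/2$, and $H'(2)=8/\sqrt5>3$. Hence there is an $\eta>0$ such that, for all large $j$,
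$$g_j\le-\eta\ \text{ if }\theta_j\le b,\qquad g_j\ge\eta\ \text{ if }\theta_j\ge2.$$
The steps $a_jg_j$ tend to zero and $\sum_ja_j=\infty$, so (10) and the uniform bound follow.

It remains to check the other hypotheses of KTMN. The iterates are bounded and eventually lie in the compact subset $S=[0,3]$ of the domain of attraction, so their Assumption 9 holds. The uniform bound gives the moment conditions in their Assumptions 13 and 16. Zero noise satisfies all their noise conditions. Thus the hypotheses hold for every $T>0$, whereas $\theta_j\to0$ holds for none. □

**Remark 13.** The example locates the error in the published proof. In the present notation, the passage after Eq. (21) of KTMN uses $a_jW_j\to0$ to infer that $\sum a_jW_j$ tends to zero over late windows with $\sum a_j\approx1$. This does not follow. For the FDSA on (9), equation (13) gives $\zeta_{i,j}\to-(1-q_i)/(1+q_i)$, and hence $\pi_j\to1/\cosh T$. By (14), $\theta_j$ converges to the solution of
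$$H'(\theta)=1/\cosh T,$$
and $g_j\to0$. Therefore $W_j$ and the window sums both tend to $-1/\cosh T\ne0$.

The example satisfies Assumption 10 and has $Q''(0)>0$, but the derivative of $h$ at the optimal state is $(1,-1)$. Hence $\mu$ cannot be zero in Theorem 11(b), and the flatness condition cannot be dropped from Theorem 11(c).

## 7. Conclusions

A constant waiting time does not in general make stochastic approximation converge to the steady-state optimum of a dynamical plant. Under Assumptions 1 and 5, convergence holds when the settling error is negligible relative to the probing amplitude, and one descent argument proves this for all three methods. Recurrence of the iterates remains a hypothesis, and the schedule (6) requires a bound on the plant's settling rate. Choosing the waiting times from measurements alone is a natural next question.

## References

Andrieu, C., Moulines, É., & Priouret, P. (2005). Stability of stochastic approximation under verifiable conditions. *SIAM Journal on Control and Optimization, 44*(1), 283–312.

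Benaïm, M. (1996). A dynamical system approach to stochastic approximations. *SIAM Journal on Control and Optimization, 34*(2), 437–472.

Blum, J. (1954). Multidimensional stochastic approximation methods. *The Annals of Mathematical Statistics, 25*, 737–744.

Delyon, B. (1996). General results on the convergence of stochastic algorithms. *IEEE Transactions on Automatic Control, 41*(9), 1245–1255.

Khong, S. Z., Nešić, D., Tan, Y., & Manzie, C. (2013). Unified frameworks for sampled-data extremum seeking control: global optimisation and multi-unit systems. *Automatica, 49*(9), 2720–2733.

Khong, S. Z., Tan, Y., Manzie, C., & Nešić, D. (2015). Extremum seeking of dynamical systems via gradient descent and stochastic approximation methods. *Automatica, 56*, 44–52.

Kiefer, J., & Wolfowitz, J. (1952). Stochastic estimation of the maximum of a regression function. *The Annals of Mathematical Statistics, 23*, 462–466.

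Kushner, H. J., & Clark, D. S. (1978). *Stochastic approximation methods for constrained and unconstrained systems*. Springer-Verlag.

L'Ecuyer, P., & Glynn, P. W. (1994). Stochastic optimization by simulation: convergence proofs for the GI/G/1 queue in steady-state. *Management Science, 40*(11), 1562–1578.

Ljung, L. (1977). Analysis of recursive stochastic algorithms. *IEEE Transactions on Automatic Control, 22*(4), 551–575.

Mehrnoosh, A., & Bianchin, G. (2025). Two-point random gradient-free methods for model-free feedback optimization. arXiv:2509.11666.

Nešić, D., Teel, A. R., & Kokotović, P. V. (1999). Sufficient conditions for stabilization of sampled-data nonlinear systems via discrete-time approximations. *Systems & Control Letters, 38*, 259–270.

Poveda, J. I., & Teel, A. R. (2017). A robust event-triggered approach for fast sampled-data extremization and learning. *IEEE Transactions on Automatic Control, 62*(10), 4949–4964.

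Spall, J. C. (1992). Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Transactions on Automatic Control, 37*(3), 332–341.

Tadić, V. B., & Doucet, A. (2017). Asymptotic bias of stochastic gradient search. arXiv:1709.00291.

Teel, A. R., & Popović, D. (2001). Solving smooth and nonsmooth multivariable extremum seeking problems by the methods of nonlinear programming. In *Proceedings of the American Control Conference*, Vol. 3 (pp. 2394–2399).

Vidyasagar, M. (2023). Convergence of stochastic approximation via martingale and converse Lyapunov methods. *Mathematics of Control, Signals, and Systems, 35*(2), 351–374.

Wilson, F. W. (1967). The structure of the level surfaces of a Lyapunov function. *Journal of Differential Equations, 3*, 323–329.
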